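# Probabilities of Causation: Bounds from Low-Order Subgroup Data under Sparse Causal Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilities of causation (PoCs) are most useful when they refer to people with a given profile of characteristics, yet studies usually report only broad subgroups. Xie and Li showed that, without assumptions, data from one subpopulation say nothing about the PoCs of its complement, and they asked what causal structure can add. We study this question for binary treatment and outcome, given exact observational and experimental tables for the whole population and for every subgroup defined by at most $k$ discrete pretreatment covariates. Suppose that each covariate has at most $d$ observed parents and that each independent hidden cause enters the equations of at most $t$ covariates. Let the target be a complete covariate profile of probability at least $p$. For $p,\varepsilon\le 1/4$, the worst-case order needed to reproduce the target's own Tian–Pearl bounds on the probability of necessity and sufficiency within $\varepsilon$ is

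$$
k=\Theta\!\left(\frac{(d+1)\,t\,L}{\ln\big(2tL/\ln(1/p)\big)}\right),\qquad L=\ln\frac1{p\varepsilon}.
$$

The constants are absolute, and the worst case ranges over any number of covariates. The bounds are valid without any assumption on the diagram; sparsity guarantees their accuracy.

## 1 Introduction

A patient deciding on a treatment wants to know how likely it is to change the outcome for someone with the same characteristics. PoCs formalize this question [Pearl, 1999]. They are rarely identifiable, but Tian and Pearl [2000] gave tight bounds from observational and experimental data on the population of interest.

Such data may not exist. Xie and Li [preprint] derived bounds when only a subpopulation $c$ has been fully studied. They also examined whether its data help to bound the PoCs of the complement $c'$, and found that they do not. They left open what can be transported under causal structural assumptions.

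We consider many overlapping subpopulations. The population is described by $n$ covariates, and results are reported for subgroups that involve at most $k$ of them. The target $c'$ is defined by all $n$ covariates and has no table of its own. How large must $k$ be for the reported tables to replace a study of $c'$?

For unrestricted populations, even approximating $P(c')$ can require $k$ of order $\sqrt n$ [Linial and Nisan, 1990]. We show that a sparse causal diagram on the covariates removes the dependence on $n$. We determine the required order, up to absolute constants, in all four remaining parameters: observed in-degree $d$, confounder size $t$, target probability $p$ and accuracy $\varepsilon$. Treatment and outcome may depend on all covariates and may be arbitrarily confounded.

For fixed accuracy and $p\le1/4$, there is a threshold at

$$
(d+1)\,\frac{t}{\ln 2t}\,\ln\frac1p .
$$

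Above a constant multiple of this order, the tables are nearly as informative as a study of the target. Below a smaller multiple, they can leave the whole interval $[0,1]$ open, even when a study of the target would identify the PoC.

### 1.1 Motivating Example

A vaccine study records hundreds of pre-existing conditions. It publishes overall results, results for people with each condition, and results for small combinations of conditions. A health agency wants the probability of benefit among people with no recorded condition.

Subtracting the subgroup tables from the overall table counts some people many times. Exact inclusion–exclusion needs combinations of every size. Truncating it can be very inaccurate, because one illness may bring dozens of complications.

The remedy is to count only those conditions that occur while all their direct causes are absent. Everyone with a condition has at least one of these. Under a sparse diagram, few people have many, however long the chains of complications are.

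## 2 Preliminaries and Related Work

Let $X\in\{x,x'\}$ and $Y\in\{y,y'\}$ be the treatment and outcome, and write $y_x$ for $Y_x=y$. Let $Z=(Z_1,\dots,Z_n)$ be pretreatment covariates with finite ranges. A *population* is any joint distribution of $(Z,X,Y_x,Y_{x'})$, with $Y=Y_X$.

A *profile* is an event $\{Z=z\}$. Except in Corollary 3.4, the target is one profile, $c'=\{Z=z^*\}$. An *observable event* is an event determined by $(X,Y)$, by $Y_x$ alone, or by $Y_{x'}$ alone. This includes the sure event $\Omega$.

**Definition 2.1 (Probabilities of Causation).** Following Xie and Li, we consider

$$
\begin{aligned}
c'\text{-PNS}&=P(y_x,y'_{x'}\mid c'), & c'\text{-PN}&=P(y'_{x'}\mid x,y,c'),\\
c'\text{-PS}&=P(y_x\mid x',y',c'), & c'\text{-ETT}&=P(y_x\mid x',c').
\end{aligned}
$$

For each such quantity $Q$, let $e_Q$ be its additional conditioning event: $\Omega$, $\{x,y\}$, $\{x',y'\}$ and $\{x'\}$, respectively.

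Write $[e]=P(e,c')$. The tight bounds of Tian and Pearl [2000], and the standard identity for ETT, are

$$
\max\left\{\begin{array}{c}0\\ {[y_x]-[y_{x'}]}\\ {[y]-[y_{x'}]}\\ {[y_x]-[y]}\end{array}\right\}
\le [\Omega]\cdot c'\text{-PNS}\le
\min\left\{\begin{array}{c}{[y_x]}\\ {[y'_{x'}]}\\ {[xy\vee x'y']}\\ {[y_x]-[y_{x'}]+[xy'\vee x'y]}\end{array}\right\},\tag{1}
$$

$$
\max\{0,[y]-[y_{x'}]\}\le [xy]\cdot c'\text{-PN}\le\min\{[xy],\,[y'_{x'}]-[x'y']\},\tag{2}
$$

$$
\max\{0,[y_x]-[y]\}\le [x'y']\cdot c'\text{-PS}\le\min\{[x'y'],\,[y_x]-[xy]\},\tag{3}
$$

$$
[x']\cdot c'\text{-ETT}=[y_x]-[xy].\tag{4}
$$

We call these the *direct bounds*, since a study of $c'$ would give them. We assume $[e_Q]>0$ whenever $Q$ is discussed.

**Definition 2.2 (Order-$k$ Tables).** The order-$k$ tables are the probabilities $P(e,Z_A=z_A)$ for all observable events $e$, all sets $A$ of at most $k$ covariates, and all values $z_A$.

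**Definition 2.3 (Sparse Diagram).** For integers $d\ge0$ and $t\ge1$, the covariates are *$(d,t)$-sparse* if they satisfy acyclic structural equations

$$
Z_i=f_i(Z_{\mathrm{pa}(i)},U_{\mathrm{hid}(i)}),
$$

where $|\mathrm{pa}(i)|\le d$, the hidden variables $U_j$ are mutually independent, and each $U_j$ enters at most $t$ of these equations.

Thus $t=1$ means that the covariates have no hidden confounders among themselves. A covariate may have any number of children and of hidden parents. Arrows into $X$ and $Y$ are not counted.

**Related work.** Mueller et al. [2022] bound PoCs from fully stratified data. Xie and Li [2026] give optimization programs that accept tables for subsets of covariates, and Sani et al. [2023] combine marginal datasets. Transport between populations has been studied through selection diagrams, both for identification [Pearl and Bareinboim, 2011] and for bounds [Jalaldoust et al., 2024]. Our question is how much subgroup detail is needed.

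The closest mathematical work is on approximate inclusion–exclusion. Linial and Nisan [1990] and Kahn et al. [1996] treat arbitrary events. Even et al. [1998] obtain an order independent of $n$ for product distributions, the case $d=0$, $t=1$. Bogdanov et al. [2022] obtain such orders for pairs of distributions generated by constant-degree polynomial maps over $\mathbb F_2$. To our knowledge, the law for general $d$ and $t$ is new even for approximating $P(c')$.

Several tools in the proofs come from earlier work.

- The upper bound uses Finner's [1992] inequality; see also the tail bound of Gavinsky et al. [2015].
- Multiplying linear factors by a Chebyshev polynomial follows Kahn et al. [1996]. Sandwiching by squares is familiar from Selberg's sieve and from Bazzi [2009]. For forests, our counting statistic underlies Hunter's [1976] inequality.
- The lower bound uses the link between polynomials and equal marginals [Bogdanov et al., 2016]. It adapts Špalek's [2008] square-spaced dual polynomial, its decay as used by Bun et al. [2018], and dual block composition [Shi and Zhu, 2009; Sherstov, 2013].

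## 3 Main Results

Throughout, $0<p,\varepsilon\le1/4$, and

$$
I=\ln\frac1p,\qquad L=\ln\frac1{p\varepsilon},\qquad
\Lambda=\ln\frac{2tL}{I},\qquad K=\frac{(d+1)\,tL}{\Lambda}.\tag{5}
$$

All proofs are in Appendix A.

### 3.1 Linear Programming Formulation

A population has eight nonnegative parameters per profile, one for each value of $(X,Y_x,Y_{x'})$. Each table entry is a linear constraint on them. Each quantity $Q$ is a ratio of linear functions, so its extremes are given by linear programs after normalizing the denominator.

The *order-$k$ bounds* are the infimum and supremum of $Q$ over **all** populations with the given order-$k$ tables. No diagram is imposed.

The order-$k$ interval contains the direct interval. Indeed, changing the counterfactual distribution inside $c'$ while preserving its observable probabilities changes no table. The *excess* of the order-$k$ bounds is the larger of the two distances between corresponding endpoints.

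### 3.2 No Causal Diagram is Assumed

Put $W_i=\mathbf 1[Z_i\ne z_i^*]$. Choose any acyclic directed graph on the covariates with in-degree at most $d$. It need not be causal. Define

$$
S=\sum_{i=1}^n W_i\prod_{j\in\mathrm{pa}(i)}(1-W_j).\tag{6}
$$

**Theorem 3.1.** *Let $a,b$ be polynomials of degree at most $k/(d+1)$ with $a(s)\le\mathbf 1[s=0]\le b(s)$ for all integers $s\ge0$. For every observable event $e$, the order-$k$ tables determine*

$$
[e]^-=\mathbb E[\mathbf 1_e\,a(S)],\qquad [e]^+=\mathbb E[\mathbf 1_e\,b(S)],\qquad \Delta=\mathbb E[b(S)-a(S)].
$$

*In every population, $[e]^-\le[e]\le[e]^+$. The excess of the order-$k$ bounds on $Q$ is at most $4\Delta/P(e_Q,c')$.*

Substituting $[e]^-$ or $[e]^+$ into (1)–(4), according to sign, gives valid bounds in closed form. The number $\Delta$ is an error certificate that can be read from the tables.

### 3.3 With a Sparse Causal Diagram

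**Theorem 3.2.** *Suppose that the covariates are $(d,t)$-sparse, $P(c')\ge p$, and $k\ge330K$. Then the excess of the order-$k$ bounds on $c'$-PNS is at most $\varepsilon$. For $c'$-PN, $c'$-PS and $c'$-ETT it is at most $\varepsilon/P(e_Q\mid c')$.*

The linear program is exponential in $n$, and the closed form needs a suitable graph. The next result avoids both difficulties.

**Theorem 3.3.** *Under the assumptions of Theorem 3.2, define for each observable event*

$$
\widehat{[e]}=\min\big\{\mathbb E[\mathbf 1_e f(W)^2]:\ \deg f\le k/2,\ f(0)=1\big\},
$$

*where $f$ ranges over multilinear polynomials. This least-squares problem uses only the tables and has size polynomial in theirs. It satisfies*

$$
\widehat{[e]}-\varepsilon p/4\le[e]\le\widehat{[e]}.
$$

For a union of profiles, define the direct bounds by summing (1)–(4) over its profiles before dividing by $P(e_Q,c')$. These are the fully stratified bounds.

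**Corollary 3.4.** *Suppose that the covariates are $(d,t)$-sparse and $k\ge330K$. Let $\beta$ be the total probability of the profiles that have probability below $p$. For every union of profiles $c'$, including the whole population, the excess of the order-$k$ bounds on $Q$ is at most $(2\varepsilon+8\beta)/P(e_Q,c')$.*

By Markov's inequality, $\beta\le H(Z)/I$, where $H$ is the Shannon entropy in nats.

### 3.4 With Tables of Lower Order

**Theorem 3.5.** *There is an absolute constant $c_0>0$ with the following property. Fix $d,t,p,\varepsilon$ and one of the four quantities $Q$. For each statement below, there is a population with binary $(d,t)$-sparse covariates and $P(c')=p$ whose direct bounds on $Q$ are a single point and for which the statement holds.*

*(a) For every $k<c_0(d+1)tI/\ln 2t$, the order-$k$ bounds are $[0,1]$.*

*(b) For every $k<c_0K$, their excess is greater than $\varepsilon$.*

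*Both statements remain true if the diagram and the entire distribution of $Z$ are known.*

Let $k^*(d,t,p,\varepsilon)$ be the least order that guarantees excess at most $\varepsilon$ for $c'$-PNS, over all $n$, all $(d,t)$-sparse populations and all profiles of probability at least $p$. Theorems 3.2 and 3.5 give

$$
c_0K\le k^*(d,t,p,\varepsilon)\le\lceil330K\rceil .
$$

For fixed $p$ and $\varepsilon$, an arbitrary distribution on $t$ covariates needs only order $O(\sqrt t)$ [Linial and Nisan, 1990]. Overlapping confounders of that size can require order $t/\ln t$, which is almost quadratically more. Moreover, the costs of observed parents and hidden confounders multiply.

## 4 Example

Return to the vaccine study. Suppose that 80% of people have no recorded condition, each condition has at most one parent, and the conditions have no hidden confounders. Thus $d=t=1$. The number of conditions and the strength of the links are arbitrary.

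Use the Bonferroni polynomials

$$
b(s)=1-s+\binom s2,\qquad a(s)=b(s)-\binom s3,
$$

which need tables of order six. By the proof of Lemma A.2, $S$ is at most a sum of independent indicators with total mean at most $\ln(1/0.8)$. Hence

$$
\Delta=\mathbb E\binom S3\le\frac{\ln^3(1/0.8)}6<0.0019 .
$$

Theorem 3.1 bounds the excess for $c'$-PNS by $0.01$.

For concreteness, give $c'$ the response probabilities from the example of Xie and Li: $P(y_x\mid c')=0.762$, $P(y_{x'}\mid c')=0.477$, $P(x\mid c')=0.248$, $P(x,y\mid c')=0.030$ and $P(x',y\mid c')=0.251$. A study of $c'$ would give $[0.481,0.523]$. The order-six tables give an interval inside $[0.471,0.533]$.

## 5 Conclusion

For a complete profile of sparse covariates, low-order subgroup tables can replace a dedicated study. We determined the worst-case order up to absolute constants and showed that it does not grow with the number of covariates.

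The results concern exact tables and do not address sampling error. The constants are not optimized, and the lower bound uses very many covariates. Sparsity is required of the covariates that define the target, with all others treated as hidden. Finding the required order for each individual diagram remains open.

## References

L. Bazzi. Polylogarithmic independence can fool DNF formulas. *SIAM Journal on Computing*, 38(6), 2009.

A. Bogdanov, K. Dinesh, Y. Filmus, Y. Ishai, A. Kaplan, and A. Srinivasan. Bounded indistinguishability for simple sources. In *ITCS*, 2022.

A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

M. Bun, R. Kothari, and J. Thaler. The polynomial method strikes back: Tight quantum query bounds via dual polynomials. In *STOC*, 2018.

G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Efficient approximation of product distributions. *Random Structures & Algorithms*, 13(1), 1998.

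H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20(4), 1992.

D. Gavinsky, S. Lovett, M. Saks, and S. Srinivasan. A tail bound for read-$k$ families of functions. *Random Structures & Algorithms*, 47(1), 2015.

D. Hunter. An upper bound for the probability of a union. *Journal of Applied Probability*, 13(3), 1976.

K. Jalaldoust, A. Bellot, and E. Bareinboim. Partial transportability for domain generalization. In *NeurIPS*, 2024.

J. Kahn, N. Linial, and A. Samorodnitsky. Inclusion-exclusion: Exact and approximate. *Combinatorica*, 16(4), 1996.

N. Linial and N. Nisan. Approximate inclusion-exclusion. *Combinatorica*, 10(4), 1990.

S. Mueller, A. Li, and J. Pearl. Causes of effects: Learning individual responses from population data. In *IJCAI*, 2022.

J. Pearl. Probabilities of causation: Three counterfactual interpretations and their identification. *Synthese*, 121, 1999.

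J. Pearl and E. Bareinboim. Transportability of causal and statistical relations: A formal approach. In *AAAI*, 2011.

N. Sani, A. A. Mastakouri, and D. Janzing. Bounding probabilities of causation through the causal marginal problem. arXiv:2304.02023, 2023.

A. A. Sherstov. The intersection of two halfspaces has high threshold degree. *SIAM Journal on Computing*, 42(6), 2013.

Y. Shi and Y. Zhu. Quantum communication complexity of block-composed functions. *Quantum Information and Computation*, 9, 2009.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

J. Tian and J. Pearl. Probabilities of causation: Bounds and identification. *Annals of Mathematics and Artificial Intelligence*, 28, 2000.

Y. Xie and A. Li. Probabilities of causation: Bounds from incomplete and subpopulation data. Preprint.

Y. Xie and A. Li. Bounding probabilities of causation with partial causal diagrams. arXiv:2602.14503, 2026.

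## A Technical Appendix

### A.1 Proof of Theorem 3.1

**Lemma A.1.** *Let $c'$ be a union of profiles. Suppose that two populations satisfy*

$$
\sum_{z\in c'}\max_{e\text{ observable}}|P(e,z)-P'(e,z)|\le\Delta .
$$

*Then the value $Q'$ of $Q$ under $P'$ lies within $4\Delta/P(e_Q,c')$ of the direct interval of $P$.*

*Proof.* Let $l,u$ be the bounds (1)–(4) on $P(e_Q,c')\,Q$, summed over the profiles in $c'$. Each expression in those bounds has at most three terms. Thus

$$
l-3\Delta\le Q'P'(e_Q,c')\le u+3\Delta .
$$

Since $0\le Q'\le1$, replacing $P'(e_Q,c')$ by $P(e_Q,c')$ changes the middle term by at most $\Delta$. ∎

The statistic $S$ vanishes on $c'$. Outside $c'$, the first deviating covariate in a topological order contributes $1$. Therefore $a(S)\le\mathbf 1_{c'}\le b(S)$ pointwise, which gives $[e]^-\le[e]\le[e]^+$.

Both $a(S)$ and $b(S)$ have degree at most $k$ in $W$, so the tables determine $[e]^\pm$ and $\Delta$. Every population with these tables has its value of $[e]$ in the same interval, whose length is at most $\Delta$. Lemma A.1 completes the proof. ∎

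### A.2 Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

From now on, $S$ is formed with the true diagram. We use Finner's inequality: if $g_1,\dots,g_n$ are nonnegative functions of independent variables, and each variable is an argument of at most $t$ of them, then

$$
\mathbb E\prod_i g_i\le\prod_i(\mathbb E g_i^t)^{1/t}.
$$

**Lemma A.2.** *If the covariates are $(d,t)$-sparse and $P(c')\ge p$, then $\mathbb E e^{uS}\le\exp(Ie^{ut})$ for all $u\ge0$.*

*Proof.* Define

$$
F_i=\mathbf 1\big[f_i(z^*_{\mathrm{pa}(i)},U_{\mathrm{hid}(i)})\ne z_i^*\big],\qquad \pi_i=\mathbb EF_i .
$$

Each hidden variable is an argument of at most $t$ of the $F_i$. Induction along a topological order shows that $c'$ occurs exactly when all $F_i$ vanish. Finner's inequality gives

$$
p\le\prod_i(1-\pi_i)^{1/t},\qquad\text{so}\qquad\sum_i\pi_i\le tI .
$$

The $i$th summand of (6) is at most $F_i$. A second application gives

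$$
\mathbb Ee^{uS}\le\prod_i\big(1+(e^{ut}-1)\pi_i\big)^{1/t}\le\exp(Ie^{ut}).\qquad∎
$$

**Lemma A.3.** *Under the same assumptions, there is a polynomial $q$ with*

$$
q(0)=1,\qquad 2\deg q+1\le330\,tL/\Lambda,\qquad \mathbb E[Sq(S)^2]\le\varepsilon p/4 .
$$

*Proof.* We have $I\ge\ln4$ and $L\ge\ln16$. Consequently $e^{-3L/2}\le\varepsilon p/4$ and $\Lambda\le\ln(2tL)\le tL$.

*Case 1: $t\ge\Lambda/8$.* Put $\ell=\lceil3L/2\rceil\le2L$. Let $m$ be the least odd integer that is at least $50t/\Lambda$, so that $m\le66t/\Lambda$. Put $M=m^2\ell/5$. With $T_m$ the Chebyshev polynomial, define

$$
v(s)=\frac{T_m(\sqrt{s/M})}{T_m'(0)\sqrt{s/M}},\qquad
q(s)=v(s)^{2\ell+1}\prod_{i=1}^{\ell}\Big(1-\frac si\Big).
$$

Since $m$ is odd, $v$ is a polynomial of degree $(m-1)/2$ with $v(0)=1$, and $|T_m'(0)|=m$. Thus

$$
2\deg q+1=(2\ell+1)m\le5L\cdot66t/\Lambda .
$$

The function $sq(s)^2$ vanishes at $s=0,\dots,\ell$. For integers $s>\ell$, the product in $q$ has absolute value $\binom{s-1}{\ell}\le(es/\ell)^\ell$. Also $v(s)^2=\frac{\ell}{5s}T_m(\sqrt{s/M})^2$. Hence

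$$
sq(s)^2\le\frac\ell5\Big(\frac e5\Big)^{2\ell}T_m\big(\sqrt{s/M}\big)^{4\ell+2}
\le\frac{e^{-\ell}}2\,T_m\big(\sqrt{s/M}\big)^{4\ell+2}.\tag{7}
$$

The last step uses $\ell(e^3/25)^\ell\le2$.

For $s\le M$, the Chebyshev factor in (7) is at most $1$. For $s>M$, use $T_m(r)\le(2r)^m$ for $r\ge1$, together with $4r\le e^{3r/2}$. The factor is then at most

$$
(4s/M)^{3m\ell}\le e^{22.5\,s/m}.
$$

By Lemma A.2,

$$
\mathbb E\big[\mathbf 1_{S>M}\,e^{22.5S/m}\big]
\le e^{-2.5M/m}\,\mathbb Ee^{25S/m}
\le\exp\big(-m\ell/2+Ie^{\Lambda/2}\big).
$$

This is at most $1$, because

$$
\frac{m\ell}{2I}\ge\frac{25tL}{\Lambda I}=\frac{12.5\,e^\Lambda}{\Lambda}\ge e^{\Lambda/2}.
$$

Taking expectations in (7) gives $\mathbb E[Sq(S)^2]\le e^{-\ell}\le\varepsilon p/4$.

*Case 2: $t<\Lambda/8$.* Put $j=\lceil6tL/\Lambda\rceil$ and $q(s)=\prod_{i=1}^j(1-s/i)$. Then $2j+1\le15tL/\Lambda$. For integers $s\ge0$,

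$$
sq(s)^2\le\mathbf 1_{s>j}\,s4^{s-1}\le\mathbf 1_{s>j}\,e^{3s}.
$$

Take $u=\ln(L/I)/t$. Since $\ln2t\le t$, we have $u-3\ge\Lambda/t-4\ge\Lambda/(2t)$. Lemma A.2 gives

$$
\mathbb E[Sq(S)^2]\le e^{-(u-3)j}e^L\le e^{-2L}\le\varepsilon p/4.\qquad∎
$$

**Proof of Theorem 3.2.** Apply Theorem 3.1 with $b(s)=q(s)^2$ and $a(s)=(1-s)q(s)^2$. These polynomials sandwich $\mathbf 1[s=0]$ on the nonnegative integers, and $\Delta=\mathbb E[Sq(S)^2]\le\varepsilon p/4$. ∎

**Proof of Theorem 3.3.** The objective is a positive semidefinite quadratic form in the coefficients of $f$. Its entries are sums of table entries, because $f^2$ has degree at most $k$. Every admissible $f$ satisfies $f(W)^2\ge\mathbf 1_{c'}$, so $\widehat{[e]}\ge[e]$. The multilinear form of $q(S)$ is admissible, and $q(S)^2\le\mathbf 1_{c'}+Sq(S)^2$. Thus $\widehat{[e]}\le[e]+\varepsilon p/4$. ∎

**Proof of Corollary 3.4.** Let $P'$ have the same tables as $P$. At most $1/p$ profiles have $P(z)\ge p$. For each of them, the proof of Theorem 3.2 gives $\max_e|P(e,z)-P'(e,z)|\le\varepsilon p/4$.

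The other profiles have total mass $\beta$ under $P$, and therefore at most $\beta+\varepsilon/4$ under $P'$. Apply Lemma A.1 with $\Delta=\varepsilon/2+2\beta$. ∎

### A.3 Proof of Theorem 3.5

We first reduce the problem to one about signed measures on the integers.

Given rates $\lambda_1>0$ and $\lambda_2,\dots,\lambda_t\ge0$, define $w$ by

$$
\sum_{s\ge0}w(s)\zeta^s=\exp\Big(\sum_{j=1}^t\lambda_j\zeta^j\Big).\tag{8}
$$

If $N_j$ are independent Poisson variables with means $\lambda_j$, then $w(s)$ is the probability that $\sum_jjN_j=s$, divided by the probability that this sum is zero. In particular, $w(s)>0$.

A finitely supported $\xi:\{0,1,\dots\}\to\mathbb R$ has *order at least $\kappa$* if $\sum_s\xi(s)f(s)=0$ for every polynomial $f$ of degree less than $\kappa$. Equivalently, its generating function has a zero of multiplicity at least $\kappa$ at $1$. Orders therefore add under convolution.

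**Lemma A.4.** *Suppose that $\sum_j\lambda_j<I$, that $\xi$ has order at least $\kappa\ge1$ with $\xi(0)=1$, and that $0<\alpha\le1$ satisfies*

$$
\alpha|\xi(s)|<w(s)\qquad(s\ge1).\tag{9}
$$

*Then there are binary $(d,t)$-sparse covariates with $P(Z=0)=p$ and a function $\theta$ with $|\theta|\le1$ and $\theta(0)=\alpha$, such that $\mathbb E[\theta(Z)f(Z)]=0$ whenever $f$ depends on fewer than $\kappa(d+1)/8$ covariates.*

*Proof.* If $d\ge4$, let $g$ be the power of two with $4g\le d<8g$. A *block* consists of $4g$ roots and $m$ leaves, and each root is a parent of every leaf in its block. If $d\le3$, put $g=1$ and use blocks without roots. In both cases $g\ge(d+1)/8$.

*Step 1: two measures on a block.* Suppose that $d\ge4$. The Hadamard code of length $4g$ has $4g$ words, including zero, at pairwise distance $2g$. Choose $g$ nonzero words. The Hamming balls $B_1,\dots,B_g$ of radius $g-1$ around them are disjoint and do not contain zero.

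A multilinear polynomial of degree less than $g$ that vanishes on $B_i$ is zero. To see this, flip coordinates so that the center is the origin, and evaluate at the support of a minimal monomial. Hence there is a signed measure $\omega_i$ on $B_i$ with $\omega_i(f)=f(0)$ for all polynomials $f$ of degree less than $g$.

Choose distinct $\rho_1,\dots,\rho_g\in(0,1)$. The Vandermonde system

$$
\sum_i a_i\rho_i^j=\mathbf 1[j=1]\qquad(0\le j<g)
$$

has a solution. Define

$$
\tau=\sum_i a_i\,\omega_i\otimes\mathrm{Bernoulli}(\rho_i)^{\otimes m}.
$$

Among multilinear monomials of degree less than $g$, this measure gives value $1$ to a single leaf and value $0$ to all others. The $a_i$ and $\omega_i$ do not depend on $m$. If $d\le3$, put $\tau=0$.

Let $\sigma$ be uniform on the block configurations with all roots zero and exactly one leaf equal to $1$. Set

$$
\phi_0=\delta_0,\qquad\phi_1=\sigma-\tau/m .
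$$

These measures agree on every polynomial of degree less than $g$. Moreover, $\phi_1$ gives no mass to the zero configuration.

*Step 2: a measure on $N$ blocks.* Take $N$ at least as large as every point in the support of $\xi$, and put

$$
\Psi=\sum_{J\subseteq\{1,\dots,N\}}\frac{\xi(|J|)}{\binom N{|J|}}\bigotimes_{i=1}^N\phi_{\mathbf 1[i\in J]} .
$$

Then $\Psi(0)=1$. A monomial of degree less than $\kappa g$ has degree at least $g$ in fewer than $\kappa$ blocks. Its integral against the product measure therefore depends on fewer than $\kappa$ of the indicators $\mathbf 1[i\in J]$. Averaging over $|J|=s$ gives a polynomial in $s$ of degree less than $\kappa$. Thus $\Psi$ annihilates all polynomials of degree less than $\kappa g$.

*Step 3: the causal model.* Let the roots be independent Bernoulli variables with mean $\eta\in(0,1)$. For each set $A$ of leaves with $1\le|A|\le t$, introduce an independent hidden Poisson variable $U_A$ with mean $\lambda_{|A|}/\binom{Nm}{|A|}$. Its children are the leaves in $A$. Let $\mathcal H$ be the union of the sets $A$ with $U_A>0$.

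If the roots of a block are all zero, each of its leaves equals $1$ exactly when it belongs to $\mathcal H$. Otherwise its leaves are independent Bernoulli variables, generated by private noise. Their mean is $\rho_i$ when the root vector lies in $B_i$, and $1/2$ for other nonzero root vectors.

This model is $(d,t)$-sparse. Call its distribution $\mu$. For any $N$, a small enough $\eta$ gives

$$
\mu(0)\ge(1-\eta)^{4gN}e^{-\sum_j\lambda_j}>p .
$$

The distribution of $\mathcal H$ is invariant under permutations of the leaves. It is the union of a Poisson number, with mean $\lambda_j$, of uniformly random sets of each size $j$. As $m\to\infty$, these sets are disjoint with probability tending to one. Therefore, for a set $T$ of leaves of fixed size $s$,

$$
\frac{P(\mathcal H=T)}{P(\mathcal H=\varnothing)}=\frac{w(s)+o(1)}{\binom{Nm}s}.\tag{10}
$$

*Step 4: domination.* Let $\Psi(z)\ne0$. Suppose that $h$ blocks of $z$ have nonzero roots, and that the other blocks contain $s$ leaves equal to $1$. These leaves lie in distinct blocks. Exactly one set $J$, of size $h+s$, contributes to $\Psi(z)$.

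Let $b(z)$ be the product of the Bernoulli probabilities of the leaves in the $h$ blocks with nonzero roots. For a constant $C$ independent of $m$,

$$
|\Psi(z)|\le\frac{|\xi(h+s)|}{\binom N{h+s}}\,m^{-s}\Big(\frac Cm\Big)^h b(z).
$$

Requiring $\mathcal H$ to equal the set of the $s$ other active leaves, and using (10), gives

$$
\frac{\mu(z)}{\mu(0)}\ge\eta^{4gh}\,b(z)\,\frac{w(s)+o(1)}{\binom{Nm}s}.
$$

Define $\theta(z)=\alpha\mu(0)\Psi(z)/\mu(z)$ on the support of $\Psi$, and $\theta(z)=0$ elsewhere. Then $\theta(0)=\alpha$. Only finitely many pairs $(h,s)$ occur, and the two estimates are uniform in $z$ for each pair.

If $h\ge1$, then $|\theta(z)|=O(m^{-h})$ for fixed $N$ and $\eta$. If $h=0$ and $s\ge1$, then

$$
|\theta(z)|\le\frac{\alpha|\xi(s)|}{w(s)}\cdot\frac{N^s}{s!\binom Ns}+o(1).
$$

By (9), we can choose $N$ so that the leading term is below $1$ for every such $s$. Next choose $\eta$ as in Step 3, and finally take $m$ large. This gives $|\theta|\le1$. The orthogonality follows from Step 2.

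To finish, add one independent binary covariate that equals zero with probability $p/\mu(0)$, and let $\theta$ ignore it. ∎

**From Lemma A.4 to PoCs.** Take $c'=\{Z=0\}$, and let $X$ be a fair coin independent of the covariates and potential outcomes. For $u\in[-1,1]$, let an individual benefit, meaning that $(y_x,y'_{x'})$ holds, with conditional probability

$$
\frac{1+u\theta(Z)}2 .
$$

For PNS, PS and ETT, let everyone else have outcome $y'$ under both treatments. For PN, let everyone else have outcome $y$ under both.

In each case $Q=(1+u\alpha)/2$, and substitution in (1)–(4) shows that the direct bounds equal this value. Each $P(e\mid Z)$ is an affine function of $u\theta(Z)$. Hence tables of order $k<\kappa(d+1)/8$ do not depend on $u$. Neither do the diagram and the distribution of $Z$.

For the population with $u=-1$, the excess is therefore at least $\alpha$. If $\alpha=1$, the bounds are $[0,1]$. It remains to construct suitable $\xi$ and rates.

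**Lemma A.5.** *Put $s_j=1+100j^2$. For every integer $h\ge0$, there is a function $\psi_h$ of order at least $h+1$, supported on $\{0,s_0,\dots,s_h\}$, such that*

$$
\psi_h(0)=1,\qquad|\psi_h(1)|\le1.02,\qquad
|\psi_h(s_j)|\le\frac{2.04}{s_j}e^{-j^2/(2h)}\quad(1\le j\le h).
$$

*Proof.* Set $\psi_h(0)=1$ and

$$
\psi_h(s_j)=-\prod_{0\le i\le h,\ i\ne j}\frac{s_i}{s_i-s_j}.
$$

Lagrange interpolation at zero gives the order. We have

$$
\prod_{i=0}^hs_i\le100^h(h!)^2e^{\pi^2/600}\le1.02\cdot100^h(h!)^2 .
$$

The product $\prod_{i\ne j}|i^2-j^2|$ equals $(h!)^2$ for $j=0$, and $(h-j)!(h+j)!/2$ for $j\ge1$. Finally,

$$
\frac{(h!)^2}{(h-j)!(h+j)!}=\prod_{i=1}^j\Big(1-\frac{2i-1}{h+i}\Big)\le e^{-j^2/(2h)}.\qquad∎
$$

We use two further facts. First, $\sum_{j\ge1}1/s_j<0.0165$. Second, suppose that the rates include $\gamma/t$ at every size $1,\dots,t$ and an additional $\gamma$ at size $t$. Expanding (8) then gives

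$$
w(rt+r')\ge\frac\gamma t\cdot\frac{\gamma^r}{r!}\qquad(r\ge0,\ 1\le r'\le t).\tag{11}
$$

**Proof of part (a).** Put $h=\lfloor t/(200\ln(300t))\rfloor$. Add together the following rates:

- $1.1$ at size $1$;
- $3/s_j$ at each size $s_j\le t$ with $j\ge1$;
- $0.1/t$ at every size $1,\dots,t$, and another $0.1$ at size $t$.

Their total is at most $1.35$. We claim that $|\psi_h(s)|<w(s)$ for all $s\ge1$. For $s\le t$, this follows from $w(s)\ge\lambda_s$.

For a support point $s_j>t$, write $s_j=rt+r'$ as in (11). Then $r\ge1$ and $rt\le100j^2\le t^2$, so $r\le t$. Consequently,

$$
w(s_j)\ge\frac1t(100t)^{-r}\ge\frac3t(300t)^{-r},
$$

whereas

$$
|\psi_h(s_j)|\le\frac{2.04}te^{-rt/(200h)}\le\frac{2.04}t(300t)^{-r}.
$$

This proves the claim.

Let $R=\lfloor I/1.38\rfloor\ge1$, and let $\xi$ be the $R$-fold convolution of $\psi_h$. Multiply all rates by $R$. Their total remains below $I$, and $w$ is replaced by its $R$-fold convolution. Hence (9) holds with $\alpha=1$. The order of $\xi$ is at least

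$$
R(h+1)\ge\frac I{2.76}\cdot\frac t{200\ln(300t)}.
$$

Since $\ln(300t)\le9\ln(2t)$, Lemma A.4 proves (a).

**Proof of part (b).** Put $\nu=\ln(1/\varepsilon)$. If $\nu<\max\{I,300\}$, then $L\le220I$. Since $\Lambda\ge\ln2t$, part (a) gives the result after decreasing $c_0$.

Assume now that $\nu\ge\max\{I,300\}$, so that $L/2\le\nu\le L$. Put

$$
h=\Big\lfloor\frac t{400\Lambda}\Big\rfloor,\qquad
R=\Big\lfloor\frac\nu6\min\Big\{1,\frac t\Lambda\Big\}\Big\rfloor,\qquad
u=\frac{2\Lambda}t .
$$

The inequality $\Lambda\le\sqrt{2tL}$ gives $\nu t/(6\Lambda)\ge\sqrt{tL/2}/12\ge1$. Thus $R\ge1$. Let $\xi$ be the $R$-fold convolution of $\psi_h$. Its order is at least

$$
R(h+1)\ge\frac\nu{12}\min\Big\{1,\frac t\Lambda\Big\}\max\Big\{1,\frac t{400\Lambda}\Big\}
\ge\frac{tL}{9600\Lambda}.\tag{12}
$$

If $h\ge1$, then $100u\le1/(2h)$. For every $h$, Lemma A.5 therefore gives

$$
\sum_s|\psi_h(s)|e^{us}\le1+1.06e^u\le e^{1+u}.
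$$

It follows that

$$
A:=\sum_s|\xi(s)|e^{us}\le e^{R(1+u)}\le e^{\nu/2}=\varepsilon^{-1/2}.
$$

Put $\gamma=I/4$ and choose

$$
\lambda_s=\frac{\gamma|\xi(s)|}A+\frac\gamma t+\gamma\mathbf 1[s=t]\qquad(1\le s\le t).
$$

The total rate is at most $3\gamma<I$. We claim that $w(s)>\gamma|\xi(s)|/A$ for all $s\ge1$. This is immediate for $s\le t$ and outside the support of $\xi$.

A support point $s>t$ satisfies $s\le R(1+100h^2)\le Rt^2$. Write $s=rt+r'$ as in (11). Then $1\le r\le Rt\le Lt/6$, so $r/\gamma\le e^\Lambda$. Also $t\le e^\Lambda$. Hence

$$
w(s)\ge\frac\gamma t\Big(\frac\gamma r\Big)^r
\ge\gamma e^{-2r\Lambda}>\gamma e^{-us}\ge\frac{\gamma|\xi(s)|}A,
$$

which proves the claim.

Finally, $\gamma/A\ge\sqrt\varepsilon/3\ge2\varepsilon$. Thus (9) holds with $\alpha=2\varepsilon$. By Lemma A.4 and (12), the excess is at least $2\varepsilon$ for every $k<K/76800$. ∎
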